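# Variational Free Energy Descent Reaches the AMP Threshold in the Very Sparse Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sequential minimization of the naïve mean field and Bethe free energies of compressed sensing, started from zero and combined with damped noise learning. We solve both dynamics for iid sub-Gaussian $M\times N$ matrices in the limit where the sparsity $K$ and the ratio $N/K$ diverge. The nonzero amplitudes are assumed to follow a continuous law $X$ without too much mass near zero. For noiseless measurements, both descents converge geometrically to the signal when $M/(2K\log(N/K))$ tends to a constant above $\sup_\theta \mathbb E[X^2\mathbf 1(X^2\le\theta)]/\theta$. To leading order, this is the threshold of Bayes-optimal approximate message passing. For Gaussian amplitudes it is about 4.7 times lower than the $\ell_1$ threshold. For the mean field descent with Gaussian matrices and amplitudes, we also prove that the threshold is sharp: below it, a free energy barrier traps the iterates forever.

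## I. Introduction

Approximate message passing (AMP) [2]–[4] can reconstruct sparse signals from fewer random measurements than $\ell_1$ minimization, but it is not a descent method and may diverge. Krzakala, Manoel, Tramel and Zdeborová [1] proposed to minimize a variational free energy directly, aiming for the guarantees of descent together with the performance of AMP. In their experiments, minimizing the Bethe free energy reproduced the AMP phase diagram. The naïve mean field failed when given the true noise variance, yet came close to AMP for very sparse signals when this variance was learned, as suggested in [5]. Our goal is to prove that descent with noise learning does reach the AMP threshold in the very sparse limit.

The difficulty is that these free energies are not convex. The sequential mean field update is the coordinate ascent algorithm of Bayesian variable selection [6]. Error rates are known for the global optimum of such objectives [7] and for outputs with a small optimization gap [8], and local stability is known when $N\le M$ [9]. Bounding the optimization gap and treating an unknown noise variance are listed as open in [8]. For the Bethe free energy, convergence is known for convex penalties [10] and in a neighborhood of the AMP fixed point [11]. Gamarnik and Zadik [12] proved that a local search succeeds with $CK\log N$ measurements, for a large constant $C$. The sharp constant for AMP at sublinear sparsity is due to Takeuchi [13]. We know of no earlier proof that descent on either free energy attains it.

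We observe $y=Fx+\xi$, where $x\in\mathbb R^N$ is deterministic with support $S$ of size $K$, and the noise has variance $\Delta_0\ge0$. Let $Z=\{1,\dots,N\}\setminus S$ and $L=\log(N/K)$. The *very sparse limit* is
$$
K\to\infty,\qquad L\to\infty,\qquad \frac{M}{2KL}\to\gamma\in(0,\infty),\qquad \frac{M\Delta_0}{K}\to\sigma^2\in[0,\infty).
$$
No relation between $K$ and $L$ is required. We work in this limit under three assumptions.

- **(A1)** We have $\xi=\sqrt{M\Delta_0}\,F_0$ for an extra column $F_0$. The entries of $\sqrt M\,[F_0,F]$ are independent, centered, of unit variance and uniformly sub-Gaussian.
- **(A2)** The empirical law of $(x_i)_{i\in S}$ converges, together with its second moment, to that of a random variable $X$ with no atoms and $\mathbb EX^2<\infty$. Moreover, $\sum_{i\in S}|x_i|^{-1/2}=O(K)$.
- **(A3)** The algorithms use the prior $P_0=(1-\rho)\delta_0+\rho\,\mathcal N(0,1)$, with $\rho N/K$ bounded away from $0$ and $\infty$.

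Independent amplitudes from any law with bounded density and finite variance satisfy (A2). The algorithms know neither $\Delta_0$ nor the law of $X$. "With high probability" means with probability tending to one. The results are expressed through
$$
m(\theta)=\mathbb E[X^2\mathbf 1(X^2\le\theta)],\qquad \Psi(\theta)=\frac{\sigma^2+m(\theta)}{\gamma},\qquad \gamma_*=\sup_{\theta>0}\frac{m(\theta)}{\theta}<1 .
$$

### A. Outline and Main Results

In Sec. II we define the two algorithms, with a damped update of the noise variance. We check that they are descent methods for arbitrary matrices and state our main estimate, which describes one sweep through the coordinates.

In Sec. III we derive the phase transition under (A1)–(A3). Both algorithms follow a scalar recursion driven by $\Psi$ (Theorem 1). Without noise, they converge to $x$ itself when $\gamma>\gamma_*$ (Theorem 2). For Gaussian matrices and noise, and strictly increasing $m$, the mean field descent never escapes the largest fixed point of $\Psi$ if that point is positive and stable (Theorem 3). We then identify $\Psi$ and $\gamma_*$ with the sparse limits of the AMP state evolution and threshold.

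Finally, in Sec. IV we prove the one-sweep estimate. Restricted isometry alone cannot give it, since the isometry constants of order $K$ are not small in this regime. We instead control every order statistic of the fields acting on the zero coordinates, with the sharp Gaussian constant and uniformly over the trajectory.

## II. The descent approach

### A. Two Free Energies

Let $Q=\prod_iQ_i$ have means $a_i$ and variances $c_i$. Write $F_i$ for the $i$th column of $F$, and set $d_i=\|F_i\|^2$, $r=y-Fa$ and $V_\mu=\sum_iF_{\mu i}^2c_i$. The free energies of [1] are
$$
\mathcal F_{\rm MF}(Q,\Delta)=D_{KL}(Q\|P_0)+\frac{\|r\|^2}{2\Delta}+\frac12\sum_\mu\Big[\log2\pi\Delta+\frac{V_\mu}{\Delta}\Big],
$$
$$
\mathcal F_{\rm B}(Q,\Delta)=D_{KL}(Q\|P_0)+\frac{\|r\|^2}{2\Delta}+\frac12\sum_\mu\log2\pi(\Delta+V_\mu).
$$
We treat $\Delta$ as a variable in both. For fixed $Q$, each decreases up to a value $\Delta^*$ and increases beyond it. For the mean field, $M\Delta^*=\|r\|^2+\sum_id_ic_i$. For Bethe, $\Delta^*$ solves $\sum_\mu\Delta^2/(\Delta+V_\mu)=\|r\|^2$, with $\Delta^*=0$ if $r=0$. Since $\Delta-V\le\Delta^2/(\Delta+V)\le\Delta$, in both cases
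$$
\|r\|^2\le M\Delta^*\le\|r\|^2+\sum_id_ic_i. \tag{1}
$$

The updated factors will have the form $Q(\cdot\,;R,\Sigma)\propto P_0(\cdot)\,e^{-(\cdot-R)^2/2\Sigma^2}$. This law has mass $1-p$ at zero and mass $p$ on a Gaussian of mean $R/(1+\Sigma^2)$ and variance $\Sigma^2/(1+\Sigma^2)$, where
$$
\frac p{1-p}=\frac{e^{-\lambda}\,\Sigma}{\sqrt{1+\Sigma^2}}\exp\frac{R^2}{2\Sigma^2(1+\Sigma^2)},\qquad \lambda=\log\frac{1-\rho}{\rho}=L+O(1). \tag{2}
$$
Its mean $f_a(R,\Sigma)=pR/(1+\Sigma^2)$ is increasing in $R$.

### B. Sequential Updates and Noise Learning

Fix any damping factor $\beta\in(0,1)$. Start from $Q_i=\delta_0$ and $\Delta=2\|y\|^2/M$. A *sweep* consists of three steps.

1. Set $w_i=1$ for the mean field, or $w_i=d_i^{-1}\sum_\mu F_{\mu i}^2\,\Delta/(\Delta+V_\mu)$ for Bethe. Put $\Sigma_i^2=\Delta/(d_iw_i)$.
2. For $i=1,\dots,N$ in turn, compute $u_i=a_i+F_i^\top r/d_i$ with the current residual. Replace $Q_i$ by $Q(\cdot\,;R_i,\Sigma_i)$, where $R_i$ is the unique solution of
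$$
w_iR_i+(1-w_i)f_a(R_i,\Sigma_i)=u_i. \tag{3}
$$
3. Replace $\Delta$ by $\beta\Delta+(1-\beta)\Delta^*$.

For the mean field, $R_i=u_i$ and step 2 is the usual sequential update. A sweep costs $O(MN)$ operations, apart from scalar root finding in the Bethe case. A superscript $t$ denotes values after $t$ sweeps.

**Proposition 1.** *Let $F$ be any matrix with nonzero columns, and let $y\ne0$. No sweep increases the corresponding free energy. For the mean field, no individual update increases it. If $\inf_t\Delta^t>0$, the parameters $(R,\Sigma,\Delta)$ stay in a compact set, and every limit point is a fixed point of the sweep.*

*Proof.* At fixed $\Delta$, the function $D_{KL}(Q\|P_0)+\|r\|^2/2\Delta+\sum_ic_i/2\Sigma_i^2$ equals $\mathcal F_{\rm MF}$ up to a constant. In the Bethe case, by concavity of the logarithm, it is up to a constant an upper bound on $\mathcal F_{\rm B}$ that is tight at the start of the sweep. This is the device of [15]. Its dependence on $Q_i$ is
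$$
D_{KL}(Q_i\|P_0)+\frac{c_i+a_i^2}{2\Sigma_i^2}+\frac{(a_i-u_i)^2/w_i-a_i^2}{2\Sigma_i^2}.
$$
This is strictly convex because $w_i\le1$, and its optimality condition is (3). Step 3 moves $\Delta$ towards $\Delta^*$. Hence a sweep strictly decreases the free energy unless it changes nothing.

Both free energies are at least $D_{KL}(Q\|P_0)+\frac M2\log2\pi\Delta$. If $\Delta^t$ is bounded below, then $\Delta^t$ and the second moments of $Q^t$ are therefore bounded above. This bounds $u_i$, $1/w_i$, $R_i$ and $\Sigma_i^{\pm1}$. The sweep and the free energy are continuous in the parameters, so the decrease vanishes at every limit point. ∎

At a fixed point, $\Delta=\Delta^*$ and $R_i=a_i+\Sigma_i^2F_i^\top r/\Delta$. Together with step 1, these are respectively the mean field equations and the AMP fixed-point equations of [1], at the learned variance.

### C. A Single Sweep

We regard $F_0$ as column $0$ of $F$ and put $S_0=S\cup\{0\}$. Then $r=Fh$, where $h_0=\sqrt{M\Delta_0}$ and $h_i=x_i-a_i$ for $i\ge1$.

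Let $k_0=\lceil K/\sqrt L\rceil$. Let $\mathcal A$ be the set of unit vectors of $\mathbb R^{N+1}$ with at most $k_0$ nonzero entries in $Z$. Let $\|\cdot\|_*$ be the norm whose unit ball is the convex hull of $\mathcal A$, a variant of the $k$-support norm [16]. It dominates the Euclidean norm and agrees with it on $\mathcal A$. Splitting a vector into blocks of size $k_0$ in order of decreasing magnitude gives
$$
\|v\|_*\le\|v\|+\|v\|_1/\sqrt{k_0}. \tag{4}
$$

Given $\Delta$ and a tolerance $\zeta>0$, define
$$
s=\sqrt{M\Delta},\qquad \theta^-=2(1-5\zeta)\lambda\Delta,\qquad \theta^+=2(1+5\zeta)\big(\lambda+\log\tfrac1\Delta\big)\Delta .
$$
Split $S$ into $S^-=\{x_i^2<\theta^-\}$, $S^+=\{x_i^2>\theta^+\}$ and the remainder $S^\circ$. Put $\bar x_i=|x_i|\mathbf 1(i\notin S^+)$.

**Proposition 2.** *Fix $\varepsilon\in(0,1)$. There is $\zeta_0\in(0,1/20]$ such that, for any fixed $\zeta\in(0,\zeta_0]$ and $\Theta<\infty$, the following hold with high probability, simultaneously for all states $(Q,\Delta)$. The $o(\cdot)$ terms are uniform over states.*

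*(i) We have $\max_i|d_i-1|=o(1)$, and $\big|\|Fv\|^2-\|v\|^2\big|\le o(1)\|v\|_*^2$ for all $v$.*

*(ii) If $\sum_ic_i\le\chi s^2$ with $\chi\le1/4$, then $\min_iw_i\ge1-C\chi^{1/4}-o(1)$.*

*(iii) Suppose that $2\lambda\Delta\le\Theta$ and*
$$
\min_iw_i\ge1-\zeta,\qquad \|a_Z\|_*\le\zeta_0s,\qquad h_0^2+\sum_{i\in S}\max(h_i^2,\bar x_i^2)\le(1-\varepsilon)^2s^2. \tag{5}
$$
*Then the values after step 2, marked by primes, satisfy*
$$
\|a'_Z\|_*+\|a'_{S^-}\|+\|h'_{S^+}\|=o(s),\qquad \|h'_{S^\circ}\|\le\|x_{S^\circ}\|+o(s),
$$
$$
\sum_ic_i'\le\|x_{S^\circ}\|^2+o(s^2),\qquad \sum_{i\in Z\cup S^-}p'_i=o(K).
$$

Thus a sweep hard-thresholds the true signal, provided that $\Delta$ exceeds the residual variance by a fixed factor. Damped noise learning supplies this margin. We use Proposition 2 now and prove it in Sec. IV.

## III. The phase transition

### A. State Evolution

Set $\theta_{-1}=\infty$ and
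$$
\theta_0=2\Psi(\infty),\qquad\theta_{t+1}=\beta\theta_t+(1-\beta)\Psi(\theta_t)\quad(t\ge0).
$$
The function $\Psi$ is continuous and nondecreasing, so induction gives
$$
\Psi(\theta_{t-1})<\theta_t<\theta_{t-1}. \tag{6}
$$
The sequence stays above every fixed point of $\Psi$. It therefore converges to the largest one, which we call $\theta_*\ge0$.

**Theorem 1.** *Assume (A1)–(A3). For both algorithms and each fixed $t\ge0$, in probability in the very sparse limit,*
$$
2L\Delta^t\to\theta_t,\qquad \frac1K\sum_i\big(a^t_i-x_i\mathbf 1(x_i^2>\theta_{t-1})\big)^2\to0 .
$$
*In particular, $\|a^t-x\|^2/K\to m(\theta_{t-1})$.*

*Proof.* We prove these limits by induction, together with
$$
\|a_Z^t\|_*^2+\sum_ic_i^t=o(K)\quad\text{in probability}. \tag{7}
$$
For $t=0$ they follow from $\|y\|^2/K\to\sigma^2+\mathbb EX^2$, which is a case of Proposition 2(i).

Assume them at time $t$. Then $s^2/K\to\gamma\theta_t$. Since $\log(1/\Delta^t)=O(\log L)$, we also have $\theta^\pm\to(1\pm5\zeta)\theta_t$. By (6) we can choose $\varepsilon$ with $\Psi(\theta_{t-1})<(1-\varepsilon)^2\theta_t$, and then any small $\zeta$ with $(1+5\zeta)\theta_t<\theta_{t-1}$.

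The left side of the last condition in (5), divided by $K$, tends to $\gamma\Psi(\theta_{t-1})$, so that condition holds. The other two follow from (7) and Proposition 2(ii). Hence Proposition 2(iii) applies. Moreover,
$$
\|x_{S^\circ}\|^2/K\to m((1+5\zeta)\theta_t)-m((1-5\zeta)\theta_t),
$$
which vanishes as $\zeta\to0$. This proves the claims about $a^{t+1}$ and $c^{t+1}$. Proposition 2(i) and (1) now give $2L\Delta^*\to\Psi(\theta_t)$, so $2L\Delta^{t+1}\to\theta_{t+1}$. ∎

### B. Exact Recovery

Theorem 1 covers finitely many sweeps and allows errors of size $o(K)$. Because Proposition 2 is uniform down to $\Delta=0$, we can also follow a single instance for all times.

**Theorem 2.** *Assume (A1)–(A3), $\Delta_0=0$ and $\gamma>\gamma_*$. There is a constant $C$ such that, with high probability in the very sparse limit, both algorithms satisfy*
$$
\|a^t-x\|^2\le CK\Big(\frac{1+\beta}{2}\Big)^t\qquad\text{for all }t\ge0 .
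$$

*Proof.* Use Proposition 2 with $\varepsilon=1/2$, $\zeta=\zeta_0$ and $\Theta=1$. Choose $0<\chi\le\zeta_0^2$ so small that part (ii) gives $\min_iw_i\ge1-\zeta_0$. Put $\chi'=\beta\chi/2$.

By (A2), at most $CK\sqrt u$ nonzero entries of $x$ have magnitude at most $u$. Hence $\|\bar x\|^2\le CK(\theta^+)^{5/4}$, and likewise $m(\theta)\le C\theta^{5/4}$. For $\theta=2\lambda\Delta\le1$ and large $N$,
$$
\theta^+\le2\theta\big(2+\log(1/\theta)\big),\qquad s^2\ge\gamma K\theta/2 .
$$
So there is a constant $\Theta_0\in(0,1]$ such that $\|\bar x\|^2\le\chi's^2$ whenever $2\lambda\Delta\le\Theta_0$.

Call a state *good* if $2\lambda\Delta\le\Theta_0$ and each of $\|h_S\|^2$, $\|a_Z\|_*^2$ and $\sum_ic_i$ is at most $\chi s^2$. A good state satisfies (5). After step 2, the first and third quantities are at most $\chi's^2+o(s^2)$, and the second is $o(s^2)$. By (1), $\Delta^*\le3\chi'\Delta\le\Delta/2$. The new variance therefore satisfies
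$$
\beta\Delta\le\Delta'\le\tfrac{1+\beta}2\Delta .
$$
Since $2\chi's^2\le\chi M\Delta'$, the new state is good. From a good state onwards, $\|a^t-x\|^2\le2\chi M\Delta^t$ thus decays at the stated rate.

Finally, $\gamma>\gamma_*$ implies $\theta_t\to0$. By Theorem 1,
$$
\frac{\|a^T-x\|^2}{M\Delta^T}\to\frac{m(\theta_{T-1})}{\gamma\theta_T}\le\frac{C\theta_{T-1}^{1/4}}{\gamma\beta}.
$$
Together with (7), this shows that the state at a large fixed time $T$ is good with high probability. The errors before time $T$ are $O(K)$. ∎

### C. A Barrier for the Mean Field

When $\theta_*>0$, Theorem 1 leaves open a slow escape, during which the algorithm might activate many wrong coordinates. We exclude recovery by bounding the free energy from below, whatever happens on $Z$. Conditional first moments are used for a related purpose in [12].

Write $\hat x$ for a sample from $Q$, and put $n_S=\sum_{i\in S}p_i$ and $n_Z=\sum_{i\in Z}p_i$. Let
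$$
\kappa=\tfrac12\log L,\qquad n_0=M/\sqrt{\log L},\qquad \Delta_{\min}=e^{-L/(\log L)^{1/4}} .
$$

**Lemma 1.** *Let $F$ and $\xi$ be Gaussian. With high probability, the following hold.*

*(i) Uniformly over $\Delta\in[\Delta_{\min},1]$ and products $Q$ of mixtures of $\delta_0$ and a Gaussian,*
$$
\mathcal F_{\rm MF}(Q,\Delta)\ge\frac M2\log\frac{2\pi e\,(M\Delta_0+\mathbb E_Q\|x_S-\hat x_S\|^2)}{M}+Ln_S+\kappa n_Z-o(M). \tag{8}
$$

*(ii) For every $I\subset\{1,\dots,N\}$ with $|I|\le n_0$,*
$$
\operatorname{dist}^2(y,\operatorname{span}F_I)\ge e^{-9L/\sqrt{\log L}}\,\|x_{S\setminus I}\|^2 .
$$

*Proof.* (i) Let $\mathcal N_\tau$ be the density of $\mathcal N(0,\tau I_M)$. For $b\in\mathbb R^S$, set
$$
\psi(b)=\min_{\tau\ge\Delta}\big[-\log\mathcal N_\tau(y-F_Sb)\big].
$$
Averaging over $b\sim\mathcal N(0,I_K)$ and $\hat x_Z\sim P_0$, define
$$
Y(\Delta)=\mathbb E_{b,\hat x_Z}\Big[\mathcal N_\Delta(y-F_Sb-F_Z\hat x_Z)\,e^{\psi(b)+\kappa\|\hat x_Z\|_0}\Big].
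$$
The matrix $F_Z$ is independent of $(y,F_S)$. Averaging over it turns the density into $\mathcal N_\tau(y-F_Sb)$ with $\tau=\Delta+\|\hat x_Z\|^2/M$, which is at most $e^{-\psi(b)}$. Hence
$$
\mathbb EY(\Delta)\le(1+\rho e^\kappa)^N\le e^{CK\sqrt L}.
$$
By Markov's inequality, with high probability $\log Y(\Delta)\le o(M)$ at all grid points $\Delta=e^{-k/M}$, $0\le k\le ML$. Rounding $\Delta$ up to this grid raises $\mathcal F_{\rm MF}$ by at most $1/2$, so it suffices to treat grid points.

Apply the Gibbs variational inequality to $Y(\Delta)$, with trial law $\mathcal N(a_S,\Delta I_K)\otimes Q_Z$. The Gaussian factor has relative entropy at most
$$
\tfrac12\|a_S\|^2+\tfrac K2\log(1/\Delta)=\tfrac12\|a_S\|^2+o(M),
$$
and its variance adds $\frac12\sum_Sd_i=O(K)$ to the energy. As a function of $\|y-F_Sb\|$, $\psi$ is $\sqrt{M/\Delta}$-Lipschitz. Since $\|F_S\|\le2$, its average under the trial law is at least $\psi(a_S)-2\sqrt{MK}$. We obtain
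$$
\mathcal F_{\rm MF}\ge\Big[D_{KL}(Q_S\|P_0)-\frac{\|a_S\|^2}2\Big]+\Big[\psi(a_S)+\frac{\sum_Sd_ic_i}{2\Delta}\Big]+\kappa n_Z-o(M).
$$
The first bracket is at least $Ln_S-O(K)$, because $D_{KL}(Q_i\|P_0)\ge p_i\log(1/\rho)-\log2+a_i^2/2$. Since $\tau\ge\Delta$ in the definition of $\psi$, the second bracket is at least
$$
\frac M2\log\frac{2\pi e\,(\|y-F_Sa_S\|^2+\sum_Sd_ic_i)}{M}.
$$
Proposition 2(i) now gives (8).

(ii) For fixed $I$, the squared distance has the law of $(\|x_{S\setminus I}\|^2+M\Delta_0)\chi^2_{M-|I|}/M$. For $n\ge M/2$ and $u<1/(2e)$, the Chernoff bound gives $\mathbb P(\chi_n^2\le uM)\le(2eu)^{M/4}$. There are at most $e^{n_0L}$ sets $I$. Take $u=e^{-9n_0L/M}$ and use a union bound, noting that $n_0L\gg M$. ∎

**Theorem 3.** *Assume (A1)–(A3), with $F$ and $\xi$ Gaussian. Suppose that $m$ is strictly increasing, that $\theta_*>0$, and that $\Psi(\theta)>\theta$ on an interval immediately to the left of $\theta_*$. Then, in probability in the very sparse limit, the mean field descent satisfies*
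$$
\inf_{t\ge0}\frac{\|a^t-x\|^2}{K}\to m(\theta_*)>0 .
$$

*Proof.* Theorem 1 gives the upper bound. It also gives the lower bound up to any fixed time. To handle later times, define
$$
f=\frac{\mathcal F_{\rm MF}-\frac M2\log(2\pi eK/M)}{KL},\qquad q=\frac1K\sum_{i\in S}(1-p_i)x_i^2,
$$
$$
\Phi(\theta)=\gamma\log(\sigma^2+m(\theta))+\mathbb P(X^2>\theta).
$$
Note that $Kq\le\mathbb E_Q\|x_S-\hat x_S\|^2$. Since $d\Phi=(1/\Psi(\theta)-1/\theta)\,dm$, the point $\theta_*$ is a strict local minimum of $\Phi$. Choose $0<\theta'<\theta_*<\theta''$ close to $\theta_*$. Then choose $\varepsilon\in(0,1)$ such that $\Phi(\theta')$ and $\Phi(\theta'')$ both exceed $\Phi(\theta_*)+2\varepsilon$. Consider the region
$$
f\le\Phi(\theta_*)+\varepsilon,\qquad m(\theta')<q<m(\theta''),\qquad\Delta_{\min}\le\Delta\le1. \tag{9}
$$

*The iterates enter (9).* At a fixed time $T\ge1$, Theorem 1, (7) and the last estimate of Proposition 2(iii) give
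$$
q\to m(\theta_{T-1}),\qquad \frac1K\sum_ip_i\le\mathbb P(X^2>\theta_{T-1})+o(1).
$$
The Gaussian components of $Q^T$ have variances of order $1/L$, so
$$
D_{KL}(Q_i\|P_0)\le p_i\big(L+O(\log L)\big)+\tfrac12(a_i^2+c_i)+2\rho .
$$
Consequently,
$$
f\le\mathbb P(X^2>\theta_{T-1})+\gamma\Big[\frac{\Psi(\theta_{T-1})}{\theta_T}-1+\log\gamma\theta_T\Big]+o(1).
$$
The right side tends to $\Phi(\theta_*)$ as $T\to\infty$. So (9) holds with high probability at some large fixed $T$.

*A coordinate update preserves (9).* It leaves $\Delta$ unchanged and does not increase $f$. It changes $q$ by at most $\max_ix_i^2/K$, which is $o(1)$ by (A2). If $q$ left its interval, we would thus have $q=m(\theta)+o(1)$ for some $\theta\in\{\theta',\theta''\}$. Summing
$$
p_i+(1-p_i)x_i^2/\theta-\min(1,x_i^2/\theta)\ge0 \tag{10}
$$
over $S$ gives $n_S/K\ge\mathbb P(X^2>\theta)-o(1)$. Then (8) yields $f\ge\Phi(\theta)-o(1)$, a contradiction.

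*A noise update preserves (9).* Only the bounds on $\Delta$ need checking. The upper bound follows from $\mathcal F_{\rm MF}\ge\frac M2\log2\pi\Delta$, which forces $\Delta=O(K/M)$.

For the lower bound, (8) applied before the update gives $\kappa n_Z=O(M)$. Hence $n_S+n_Z=o(n_0)$. Let $I$ be the support of $\hat x$. Under $Q$, the quantity $\|x_{S\setminus I}\|^2$ has mean $Kq$ and variance at most $\sum_ix_i^4=o(K^2)$. So, with $Q$-probability at least $1/2$, both $|I|\le n_0$ and $\|x_{S\setminus I}\|^2\ge Km(\theta')/2$. By Lemma 1(ii),
$$
\Delta^*=\frac{\mathbb E_Q\|y-F\hat x\|^2}{M}\ge\frac{Km(\theta')}{4M}e^{-9L/\sqrt{\log L}}\ge\Delta_{\min}.
$$
The new variance lies between $\Delta$ and $\Delta^*$. Thus (9) holds at all later times.

*The error is large throughout (9).* In this region, (8) gives $\mathbb E_Q\|\hat x_S\|^2\le CK$ and
$$
n_S/K\le\Phi(\theta_*)+\varepsilon-\gamma\log(\sigma^2+m(\theta'))+o(1).
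$$
The sum of the left sides of (10) at $\theta=\theta_*$ is therefore at most $\varepsilon_1K$. Here $\varepsilon_1$ can be made arbitrarily small through the choice of $\theta'$, $\theta''$ and $\varepsilon$.

Fix $\theta<\theta_*$ and let $A=\{i\in S:x_i^2\le\theta\}$. On $A$ the summand equals $p_i(1-x_i^2/\theta_*)$, so $\sum_Ap_i\le C_\theta\varepsilon_1K$. Since $a_i^2\le p_i\mathbb E_Q\hat x_i^2$, the Cauchy–Schwarz inequality gives $|\sum_Ax_ia_i|\le C_\theta\sqrt{\varepsilon_1}K$. Hence
$$
\|x-a\|^2/K\ge m(\theta)-2C_\theta\sqrt{\varepsilon_1}-o(1).
$$
Let $\varepsilon_1\to0$ and then $\theta\uparrow\theta_*$. ∎

### D. Descent vs AMP

Let $X_\rho$ equal $X$ with probability $\rho$ and $0$ otherwise. Let $\mathrm{mmse}_\rho(\tau)$ be the minimum mean square error for estimating $X_\rho$ from $X_\rho+\sqrt\tau G$, with $G$ standard normal. At rate $\alpha=M/N$, the state evolution of Bayes-optimal AMP is $\tau\mapsto\Delta_0+\mathrm{mmse}_\rho(\tau)/\alpha$ [3], [4]. Its noiseless threshold is
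$$
\alpha_{\rm AMP}(\rho)=\sup_{\tau>0}\mathrm{mmse}_\rho(\tau)/\tau .
$$
The following sparse limit is essentially that of [13]. We include a proof in the form needed here.

**Proposition 3.** *Let $\rho\to0$ and $L=\log(1/\rho)$. Then $\mathrm{mmse}_\rho(\theta/2L)/\rho\to m(\theta)$ for each $\theta>0$, and $\alpha_{\rm AMP}(\rho)/(2\rho L)\to\gamma_*$.*

*Proof.* Consider hard thresholding at $\sqrt{2L\tau}$. Its risk on a zero entry is $O(\rho\tau\sqrt L)$. A nonzero entry that is kept has squared error $\tau G^2$. One that is discarded satisfies $|X|\le(1+\varepsilon)\sqrt{2L\tau}$ or $|X|\le(1+1/\varepsilon)\sqrt\tau|G|$. Thus, for all $\tau$,
$$
\mathrm{mmse}_\rho(\tau)\le\rho\,m\big((1+\varepsilon)^22L\tau\big)+C_\varepsilon\rho\tau\sqrt L .
$$
This gives both upper bounds.

Given an observation $u$, the posterior mean has magnitude at most $\frac{\rho}{1-\rho}\mathbb E|X|\,e^{u^2/2\tau}$. For $\tau=\theta/2L$ and $u=X+\sqrt\tau G$, this tends to zero whenever $X^2<\theta$. Fatou's lemma gives both lower bounds. ∎

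In the variable $\theta=2L\tau$, the AMP state evolution map therefore converges to $\Psi$. The two descents follow a damped version of the same recursion, although they do not know the law of $X$. We can now return to the ensemble studied in [1].

**Corollary 1.** *Let $x$ have iid entries of law $P_0$, let $F$ be Gaussian, and let $\Delta_0=0$. Fix $\varepsilon\in(0,1)$, and let $N\to\infty$ and then $\rho\to0$. The following hold with probability tending to one.*

*(i) If $M/N\to(1+\varepsilon)\alpha_{\rm AMP}(\rho)$, both descents converge to $x$.*

*(ii) If $M/N\to(1-\varepsilon)\alpha_{\rm AMP}(\rho)$, the mean field descent has $\inf_t\|a^t-x\|^2\ge c_\varepsilon K$, where $c_\varepsilon>0$.*

*Proof.* By a diagonal argument it suffices to treat sequences with $\rho\to0$ and $\rho N\to\infty$. Passing to subsequences, we may assume that (A2) and (A3) hold almost surely, and we condition on $x$. Proposition 3 gives $\gamma=(1\pm\varepsilon)\gamma_*$, so (i) follows from Theorem 2.

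Here $m(\theta)=\mathbb P(\chi_3^2\le\theta)$. The function $\theta m'-m$ starts at $0$, increases on $(0,1)$ and then decreases to $-1$. Hence $m(\theta)/\theta$ first increases and then decreases strictly. The hypotheses of Theorem 3 therefore hold for every $\gamma<\gamma_*$, which proves (ii). ∎

For Gaussian amplitudes $\gamma_*\approx0.214$, so the transition lies at $M\approx0.428\,K\log(N/K)$. The Donoho–Tanner transition for $\ell_1$ minimization is asymptotic to $2K\log(N/K)$ [14].

## IV. Derivation of the One-Sweep Estimate

### A. The Triangular Gram Matrix

Let $U_{ij}=F_i^\top F_j\,\mathbf 1(i<j)$ for $0\le i,j\le N$. When coordinate $j$ is visited, the earlier errors have been updated and the later ones have not. With $h_0'=h_0$, we therefore have
$$
u_j=x_j+n_j,\qquad n_j=(U^\top h'+Uh)_j/d_j. \tag{11}
$$
Let $T_k(v)$ be the average of the $k$ largest values of $|v_j|$, $j\in Z$. This is a seminorm, and it bounds the $k$th largest value. Bounds on sorted fields play a similar role in the analysis of SLOPE [17]. Put
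$$
\ell(k)=\log(2eN/k),\qquad\eta^2=k_0\ell(k_0)/M .
$$
The function $k\ell(k)$ is increasing on $[1,N]$. Our choice of $k_0$ gives $\ell(k_0)=O(L)$, $\eta\to0$ and $K=o(k_0\ell(k_0))$.

We use two standard facts about independent, centered, uniformly sub-Gaussian variables [18, Theorems 6.2.1 and 4.4.5]. By the Hanson–Wright inequality, a quadratic form with matrix $H$ deviates from its mean by more than $z$ with probability at most $2\exp[-c\min(z^2/\|H\|_F^2,\,z/\|H\|)]$. An $n_1\times n_2$ matrix of such variables has norm at most $C(\sqrt{n_1}+\sqrt{n_2}+z)$ with probability at least $1-2e^{-z^2}$.

**Lemma 2.** *There is a constant $C$ such that, for each fixed $\varepsilon>0$, the following hold with high probability for all $k_0\le k\le|Z|$.*

*(a) We have $\max_i|d_i-1|\le C\eta$, and $|v^\top Uv'|\le C\eta$ for all $v,v'\in\mathcal A$.*

*(b) For all $v\in\mathcal A$ and all sets $B$ of rows, $\|(Fv)_B\|^2\le C\big(\eta^2+\frac{|B|}M\log\frac{eM}{|B|}\big)$.*

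*(c) For all $v\in\mathcal A$, $T_k(Uv)+T_k(U^\top v)\le C\sqrt{\ell(k)/M}$.*

*(d) Let $v,v'$ be supported on $S_0$. If every spliced vector $(v'_{<j},v_{\ge j})$, $0\le j\le N+1$, has norm at most $b$, then*
$$
T_k(U^\top v'+Uv)\le(1+\varepsilon)\,b\sqrt{2\ell(k)/M}.
$$

*Proof.* For each $J\subset Z$ of size $k_0$, take a $1/4$-net of the unit sphere on $S_0\cup J$. Together these nets have at most $e^{CM\eta^2}$ points. Bounds on seminorms and bilinear forms extend from the nets to $\mathcal A$ with a factor of at most two.

(a) For fixed $v,v'$, the quantity $v^\top Uv'$ is a centered quadratic form in the entries of $\sqrt MF$. Its matrix has Frobenius norm at most $M^{-1/2}$ and operator norm at most $M^{-1}$. The same bounds hold for the form $d_i$, whose mean is one. Apply Hanson–Wright with $z=C\eta$ and take a union bound, noting that $\log N\le M\eta^2$.

(b) Apply the norm bound to the submatrix with rows $B$ and columns $S_0\cup J$, with $z^2=C(M\eta^2+|B|\log(eM/|B|))$. Then take a union bound over $B$ and $J$.

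(c) Fix $J$, a net point $v$, and a set $A\subset Z\setminus J$ of size at most $k$ with a sign for each element. Condition on the columns in $S_0\cup J$. By (a) we may restrict to the event that this submatrix has norm at most $2$. Then
$$
\sum_{j\in A}\pm(Uv)_j=\sum_{j\in A}\pm F_j^\top(Fv_{>j})
$$
is sub-Gaussian with variance proxy $Ck/M$. It exceeds $C_1k\sqrt{\ell(k)/M}$ with probability at most $e^{-cC_1^2k\ell(k)}$. There are at most $e^{k\ell(k)}$ signed sets. For large $C_1$, a union bound covers these sets, the nets and all $k$.

By (a), the indices in $J$ contribute at most $C\eta\sqrt{k_0}\le Ck\sqrt{\ell(k)/M}$ to $kT_k(Uv)$. The proof for $U^\top$ is the same.

(d) Take $b=1$ and a small $\varepsilon'>0$. The admissible pairs $(v,v')$ form a bounded subset of $\mathbb R^{2K+2}$. Choose an $\varepsilon'$-net inside this set, of size $e^{C_{\varepsilon'}K}$. By (c), passing to the net changes $T_k$ by at most $2C\varepsilon'\sqrt{\ell(k)/M}$.

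Fix a net point and condition on the columns in $S_0$, restricting to the event that (a) and (b) hold for vectors supported on $S_0$. For $j\in Z$, the entries
$$
(U^\top v'+Uv)_j=F_j^\top z^j,\qquad z^j=F(v'_{<j},v_{\ge j}),
$$
are then independent, and $\|z^j\|^2\le1+o(1)$.

Each entry $W$ of $\sqrt MF$ satisfies $\log\mathbb Ee^{uW}\le Cu^2$ for all $u$. It also satisfies $\log\mathbb Ee^{uW}\le(1+\varepsilon')u^2/2$ for $|u|\le u_0(\varepsilon')$. At most $O(L)=o(M)$ rows have $\sqrt{2\ell(k)}\,|z^j_\mu|>u_0$, and by (b) they contribute $o(1)$ to $\|z^j\|^2$. Therefore
$$
\log\mathbb E\exp\big(\pm\sqrt{2M\ell(k)}\,F_j^\top z^j\big)\le(1+2\varepsilon')\ell(k).
$$
For a signed set $A\subset Z$ of size $k$, Chernoff's inequality gives
$$
\mathbb P\Big(\frac1k\sum_{j\in A}\pm F_j^\top z^j>(1+2\varepsilon')\sqrt{2\ell(k)/M}\Big)\le e^{-(1+2\varepsilon')k\ell(k)} .
$$
The number of signed sets times the number of net points is at most $e^{(1+o(1))k\ell(k)}$. A union bound over these and over $k$ proves (d), once $\varepsilon'$ is small enough. ∎

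Proposition 2(i) follows from (a) and convexity. For Proposition 2(ii), note that $\sum_\mu V_\mu=\sum_id_ic_i\le2\chi M\Delta$. So at most $2\sqrt\chi M$ rows have $V_\mu>\sqrt\chi\Delta$. Applying (b) to these rows and to the $i$th coordinate vector gives
$$
1-w_i=\frac1{d_i}\sum_\mu F_{\mu i}^2\frac{V_\mu}{\Delta+V_\mu}\le C\chi^{1/4}+C\eta^2 .
$$
It remains to prove Proposition 2(iii). The rest of the argument is deterministic, on the event of Lemma 2 with $\varepsilon/8$ in place of $\varepsilon$.

### B. The Scalar Update

Consider one updated coordinate, and drop its index and primes. We have $1-\zeta\le w\le1$, $d=1+o(1)$ and $\Delta=o(1)$, so $\Delta/2\le\Sigma^2\le2\Delta$. Equation (3) gives $|u|\le|R|\le|u|/w$. It also gives $a=\vartheta u$, where
$$
0\le\vartheta\le\min(1,2p),\qquad1-\vartheta\le1-p+2\Delta,\qquad c\le2p\Delta+2p(1-p)u^2. \tag{12}
$$
From (2) we obtain
$$
p\le2\sqrt\Delta\,e^{-\lambda+(1+2\zeta)u^2/2\Delta},\qquad 1-p\le e^{\lambda+\log(1/\Delta)-(1-2\zeta)u^2/2\Delta}. \tag{13}
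$$
Recall that $u=x+n$. There are three cases on the support.

*On $S^-$.* If $|n|\le\frac\zeta2\sqrt{2\lambda\Delta}$, then $|u|\le(1-2\zeta)\sqrt{2\lambda\Delta}$, and (13) gives $p\le e^{-2\zeta\lambda}$. Otherwise $|u|\le(1+2/\zeta)|n|$. In both cases $pu^2\le C_\zeta(\Delta+n^2)$.

*On $S^+$.* If $|n|\le\frac\zeta2|x|$, then $u^2\ge(1-\zeta)\theta^+$. Since $(1-2\zeta)(1-\zeta)(1+5\zeta)\ge1+\zeta$, (13) gives $1-p\le e^{-\zeta u^2/4\Delta}$. Otherwise $|u|\le(1+2/\zeta)|n|$. In both cases $(1-p)u^2\le C_\zeta(\Delta+n^2)$. The new error is $(1-\vartheta)u-n$.

*On $S^\circ$.* The new error $(1-\vartheta)x-\vartheta n$ has magnitude at most $|x|+|n|$, and $c\le2\Delta+x^2+n^2$.

Define $g_i\ge0$ by $g_i^2=C_\zeta(\Delta+\Delta^2x_i^2+n_i^2)$, with $C_\zeta$ large enough. The three cases and (12) give
$$
\begin{aligned}
&a_i'^2+c_i'\le g_i^2&&(i\in S^-),\\
&h_i'^2+c_i'\le g_i^2&&(i\in S^+),\\
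&|h_i'|\le|x_i|+g_i,\quad c_i'\le x_i^2+g_i^2&&(i\in S^\circ).
\end{aligned}\tag{14}
$$
In particular, $|h'_i|\le\bar x_i+g_i$ throughout $S$.

### C. Induction Along the Sweep

The fields (11) depend on the errors that they produce. We resolve this dependence by proving, for $j=0,\dots,N$,
$$
\sum_{i\in S,\ i\le j}g_i^2\le(\varepsilon s/2)^2,\qquad\|(a'_{\le j})_Z\|_*\le\zeta_0s. \tag{15}
$$
This is trivial for $j=0$. Assume it for $j-1$. Let $v'$ agree with $h'$ on the indices below $j$ and vanish elsewhere, and put
$$
\nu_i=(U^\top v'+Uh)_i/d_i .
$$
By triangularity, $\nu_i=n_i$ for $1\le i\le j$.

By (5), (14) and the induction hypothesis, all spliced vectors of $v'_{S_0}$ and $h_{S_0}$ have norm at most $(1-\varepsilon/2)s$. The parts of $v'$ and $h$ on $Z$ have $\|\cdot\|_*$-norm at most $\zeta_0s$. Lemma 2(a) therefore gives
$$
\|\nu_{S\cup J}\|\le C\eta s\qquad\text{for every }J\subset Z\text{ with }|J|\le k_0. \tag{16}
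$$
Now apply Lemma 2(d) to the parts on $S_0$ and Lemma 2(c) to the parts on $Z$. If $\zeta_0\le\varepsilon/8$ is small enough in terms of $\varepsilon$, then for all $k\ge k_0$,
$$
T_k(\nu)\le(1+o(1))\Big[\big(1+\tfrac\varepsilon8\big)\big(1-\tfrac\varepsilon2\big)+2C\zeta_0\Big]\sqrt{2\Delta\ell(k)}\le\big(1-\tfrac\varepsilon4\big)\sqrt{2\Delta\ell(k)}. \tag{17}
$$

*Coordinates in $S$.* By (16),
$$
\sum_{i\in S,\ i\le j}g_i^2\le C_\zeta\big(K\Delta+\Delta^2\|x\|^2+C\eta^2s^2\big)=o(s^2). \tag{18}
$$

*Coordinates in $Z$ with the largest fields.* Let $J$ contain the $k_0$ indices of $Z$ with the largest $|\nu_i|$. For $i\in J$ with $i\le j$, (12) gives $|a'_i|\le|\nu_i|$ and $c'_i\le2\Delta+\nu_i^2$. By (16), these indices contribute $o(s)$ to $\|a'_Z\|_*$ and $o(s^2)$ to $\sum c'_i$. They contribute at most $k_0=o(K)$ to $\sum p'_i$.

*The other coordinates in $Z$.* Let $i\le j$ have rank $k>k_0$ among the values $|\nu_i|$, $i\in Z$. Since $(1+2\zeta)(1-\varepsilon/4)\le1$, (13) and (17) give
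$$
p_i'\le C\sqrt\Delta\,\frac KN\Big(\frac{2eN}{k}\Big)^{1-\varepsilon/4}.
$$
The exponent is below one, so summing over these indices yields
$$
\sum p_i'\Big(1+\frac{u_i^2}{\Delta}\Big)\le C\sqrt\Delta\,\frac KN\sum_{k=1}^N\Big(\frac{2eN}k\Big)^{1-\varepsilon/4}\big(1+2\ell(k)\big)\le C_\varepsilon K\sqrt\Delta=o(K).
$$
By (12), the same indices satisfy $\sum(a_i'^2+c_i')\le C_\varepsilon K\Delta=o(s^2)$ and $\sum|a_i'|\le C_\varepsilon K\sqrt\Delta$. Since $K^2/k_0=o(M)$, (4) shows that they contribute $o(s)$ to $\|a_Z'\|_*$.

These bounds are uniform in $j$ and in the state, so (15) holds at $j$ for all large $N$. At $j=N$ we have $\nu=n$. The bounds on $Z$, together with (14) and (18), then give every assertion of Proposition 2(iii) except the one on $\sum_{S^-}p_i'$. For that sum, the first case of Sec. IV-B and (16) give
$$
\sum_{i\in S^-}p_i'\le Ke^{-2\zeta\lambda}+\frac{2\|n_S\|^2}{\zeta^2\lambda\Delta}=o(K),
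$$
where $n_S$ here denotes the vector of fields $(n_i)_{i\in S}$. This completes the proof of Proposition 2. ∎

## V. Conclusion

In the very sparse limit, and under (A1)–(A3), sequential minimization of the mean field or Bethe free energy with damped noise learning recovers a noiseless signal down to the threshold of Bayes-optimal AMP. To leading order, no Onsager correction is needed. It is enough that the learned variance stays above the residual variance by a fixed factor. For the Gauss–Bernoulli ensemble, the mean field transition coincides with that of AMP as $\rho\to0$, in agreement with the observation of [1].

Our results do not show equality of the thresholds at fixed $\rho$. They also do not cover undamped noise learning, or Bethe minimization with $\Delta$ held at the true noise variance. For the Bethe descent below the threshold, we prove failure only for a fixed number of sweeps. These cases, and structured measurement matrices, are not resolved here.
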